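# Certified output feedback from input-output data without a bilinear Koopman model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strässer et al. (2026) stabilize an unknown, uniformly observable nonlinear system from input-output data, provided that a bilinear Koopman model is accurate enough for a sum-of-squares program to be feasible. We remove the bilinear model and the rank condition on the lifted data, weaken observability to exponential detectability, and admit bounded measurement noise. Our design requires known, possibly conservative, regularity and detectability bounds, and one exciting batch of experiments near the equilibrium. Whenever an explicit test is passed, it certifies exponential stability and the input and output constraints on a computed region. For exponentially detectable $C^1$ systems, the test can be passed if and only if the linearization is stabilizable. With sufficiently dense data, small noise and a long window, the region then covers any compact set of states that can be steered to the origin strictly within the constraints. For uniformly observable systems with stabilizable linearization, $n$ states, $m$ inputs and lag $L$, a constraint margin $\varepsilon$ is resolved by $O(\varepsilon^{-q}\log(1/\varepsilon))$ random trajectories, where $q=n+m(L+1)$. For $n\ge4$ and $n+1$ outputs, no method using such data has a better worst-case order.

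**Keywords:** Input-output data; Nonlinear data-driven control; Detectability; Region of attraction; Sample complexity.

## 1. Introduction

A controller learned from data is most useful when it comes with a region in which it is known to work. For linear systems, such guarantees can be obtained from input-output records by treating past inputs and outputs as a state (De Persis and Tesi, 2020), although the data matrices may then be rank deficient (Alsalti et al., 2025). For nonlinear systems, Dai et al. (2023) obtain local guarantees when the input-output dynamics are spanned by a known dictionary.

Koopman methods replace an exact dictionary by an approximate bilinear model with a proportional error bound. Strässer et al. (2026, Theorem 4.7) bring this approach to output feedback, and Xie et al. (2026) develop a set-membership variant for state data. The guarantees of both are conditional on the feasibility of a sum-of-squares (SOS) program. Two further results concern systems with an exact input-output recursion of finite lag. Bold et al. (2026) prove exponential stability of predictive control under cost controllability and a sufficiently small model error, which they obtain by kernel interpolation of exact data. Jang et al. (2026) give a checkable condition for practical regulation from noise-free data when the next output is injective in the input. Lower bounds for learning output feedback are known in the linear-quadratic-Gaussian setting (Lee et al., 2026).

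These results do not determine which nonlinear systems admit a certificate from input-output data, how large the certified region can be, or how many trajectories are needed. We address the three questions for $C^1$ systems, given prior regularity bounds and an exciting batch of small experiments.

1. **Guarantees (Theorem 4.5).** We obtain the stability conclusion of Strässer et al., again with a static feedback on past inputs and outputs, together with input-to-state stability with respect to small measurement noise. No bilinear model, lifted rank condition or exact input-output recursion is needed.
2. **Feasibility and maximality (Theorem 4.7).** Under exponential detectability, the design can succeed exactly when the linearization is stabilizable. As the data become dense and accurate and the window grows, its region exhausts the strictly constrained null-controllable set.
3. **Sharp data requirements (Theorems 5.1 and 5.2).** For regular classes of observable systems, order $\varepsilon^{-q}\log(1/\varepsilon)$ uniformly random trajectories suffice. This order is necessary in the worst case for $n\ge4$ and $n+1$ outputs. The exponent $q=n+m(L+1)$ exceeds the number of arguments of the unknown maps by $mL$.

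Several ingredients are known. Propagating balls backward through sampled transitions is due to Yang et al. (2024, Theorem 1), and Jang et al. use it for input-output models. Feeding such sets into a local regulator follows Burridge et al. (1999) and Tedrake et al. (2010). Treating the linearization remainder as a perturbation of the data follows De Persis and Tesi. Our contribution is to make these steps work for a hidden, merely detectable state, to prove that the resulting test is complete, and to determine its sample complexity.

Section 2 states the problem, and Section 3 derives the input-output estimates. Section 4 contains the design, and Section 5 counts trajectories. Section 6 gives examples, and Section 7 concludes.

## 2. Problem setting and background

### 2.1 Problem setting

Consider the unknown system
$$x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k,u_k),\tag{2.1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. The following assumption, taken from Strässer et al., holds throughout.

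**Assumption 2.1 (Smoothness).** The maps $f,h$ are $C^1$ and vanish at $(0,0)$. The constraint sets $\mathbb X,\mathbb U,\mathbb Y$ are compact convex neighborhoods of the origin.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The set $\mathbb X_\eta$ is the closed $\eta$-neighborhood of $\mathbb X$. A point has *margin* $\varepsilon$ in a set if the closed $\varepsilon$-ball around it lies in that set.

Let $w_k=(u_k,y_k)$. For a window length $L$ and $\lambda\in(0,1)$, define the extended state and its norm by
$$\xi_k=(w_{k-L},\dots,w_{k-1}),\qquad \|\xi_k\|_\lambda=\max_{1\le j\le L}\lambda^{j-1}|w_{k-j}|.$$
Each output is measured with an error of norm at most $\nu$, where $\nu$ is known. Hats denote measured quantities, so $\|\hat\xi_k-\xi_k\|_\lambda\le\nu$.

A *segment* is a trajectory over $L+1$ consecutive times with states in $\mathbb X$ and inputs in $\mathbb U$. A *history* is such a trajectory over the $L$ times $-L,\dots,-1$. It determines $\xi_0$ and $x_0$.

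The data $\mathcal D$ are noisy input-output records of $d$ segments on the times $-L,\dots,0$. For record $i$, the values of $\hat\xi_0,u_0,\hat y_0,\hat\xi_1$ are denoted by $\xi^i,u^i,y^i,\xi^{i+}$. Two segments are *$\delta$-close* if their noise-free signals $w$ differ by at most $\delta$ at each time. The data are *$\delta$-dense* if every segment is $\delta$-close to a recorded one. Finite $\delta$-dense data sets exist by compactness.

**Definition 2.2 (Null-controllable sets).** The set $\mathcal N$ consists of all $x_0$ for which some input sequence in $\mathbb U$ gives $x_k\to0$, with $x_k\in\operatorname{int}\mathbb X$ and $y_k\in\operatorname{int}\mathbb Y$ for all $k\ge0$. The subset $\mathcal N(\varepsilon,\Gamma)$ is obtained by requiring margin $\varepsilon$ for all $x_k,y_k$, and $|x_k|+|w_k|\le\Gamma/(k+1)$.

Outside $\mathcal N$, even a controller that knows the model and the state cannot achieve convergence strictly within the constraints.

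### 2.2 Background on the Koopman-based design

Strässer et al. use uniform observability to write $\xi_{k+1}$ as a function of $(\xi_k,u_k)$. For a dictionary $\Psi$ that contains $\xi$ and vanishes at zero, they assume
$$\big|\Psi(\xi_{k+1})-A_{\rm tr}\Psi(\xi_k)-B_{0,\rm tr}u_k-\tilde B_{\rm tr}(u_k\otimes\Psi(\xi_k))\big|\le c_{\Psi,\xi}|\Psi(\xi_k)|+c_{\Psi,u}|u_k|\tag{2.2}$$
with known constants. If the lifted data matrix has full row rank and an SOS program is feasible, they obtain exponential stability on a sublevel set.

We use different prior information, namely the bounds introduced in Sections 3 and 4.1. Overestimating those bounds by fixed factors increases the required amount and accuracy of data but does not destroy feasibility.

## 3. Input-output estimates for detectable systems

In place of an exact input-output recursion, we use the following inequality.

**Assumption 3.1 (Window estimate).** We know constants $1\le\ell\le L$, $\eta>0$, $\lambda\in(0,1)$, $\beta\ge0$ and $\gamma\ge2$ with the following property. Any two trajectories with states in $\mathbb X_\eta$ and inputs in $\mathbb U$ at the times $k-L,\dots,k-1$ satisfy
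$$\max\{|x_k-x_k'|,\ |x_{k-\ell}-x'_{k-\ell}|\}\le\beta|x_{k-L}-x'_{k-L}|+\gamma\|\xi_k-\xi'_k\|_\lambda .\tag{3.1}$$

Let $\mathcal O_L(x,\mathbf u)$ stack the first $L$ outputs generated from $x$ by the inputs $\mathbf u$.

**Definition 3.2.** We consider two properties of (2.1).

**(O)** *Uniform observability with lag $L$.* For some $\alpha>0$, we have $|\mathcal O_L(x,\mathbf u)-\mathcal O_L(x',\mathbf u)|\ge\alpha|x-x'|$ for all $x,x'\in\mathbb X$ and $\mathbf u\in\mathbb U^L$.

**(D)** *Exponential detectability.* For some $\eta>0$, $\lambda\in(0,1)$ and $\gamma_0\ge2$, any two trajectories with states in $\mathbb X_\eta$ and inputs in $\mathbb U$ at the times $0,\dots,k-1$ satisfy
$$|x_k-x'_k|\le\gamma_0\Big(\lambda^k|x_0-x_0'|+\max_{1\le j\le k}\lambda^{j-1}|w_{k-j}-w'_{k-j}|\Big).$$

Property (O) is the hypothesis of Strässer et al. Property (D) is the exponential form of incremental input/output-to-state stability (Sontag and Wang, 1997).

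**Proposition 3.3.** *Property (O) implies (3.1) with $\ell=L$ and $\beta=0$, and it implies (D). Property (D) implies (3.1) for all $L\ge\ell$, with $\gamma=\gamma_0\lambda^{-\ell}$ and $\beta=\gamma_0\lambda^{L-\ell}$.*

*Proof.* Assume (O). We first show that its inequality holds with $\alpha/2$ on some $\mathbb X_\eta$. Otherwise there are violating triples $(x_j,x_j',\mathbf u_j)$ converging to some $(x,x',\mathbf u)\in\mathbb X^2\times\mathbb U^L$. Property (O) forces $x=x'$. Passing to the limit in the difference quotients then gives a unit vector $v$ with $|\partial_x\mathcal O_L(x,\mathbf u)v|\le\alpha/2$. However, (O) bounds this norm below by $\alpha$ on $\operatorname{int}\mathbb X$, and hence on $\mathbb X$. This is a contradiction.

The map $\mathcal O_L$ and the first $L$ iterates of $f$ are Lipschitz on $\mathbb X_\eta\times\mathbb U^L$. For two windows with inputs $\mathbf u,\mathbf u'$ and outputs $\mathbf y,\mathbf y'$, we therefore have
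$$\tfrac\alpha2|x_{k-L}-x'_{k-L}|\le|\mathbf y-\mathbf y'|+C|\mathbf u-\mathbf u'|.$$
Forward propagation gives a bound of the same form for $|x_k-x_k'|$. This proves (3.1), and also (D) for $k\ge L$. For $k<L$, (D) follows from Lipschitz continuity.

For the second statement, apply (D) from time $k-L$ over $L$ steps and over $L-\ell$ steps. ∎

Let $D=\operatorname{diam}\mathbb X_\eta$, and let $L_h\ge1$ be a known Lipschitz constant of $h(\cdot,u)$ on $\mathbb X_\eta$ for all $u\in\mathbb U$. Set
$$\Lambda=L_h\gamma,\qquad e=L_h(\beta D+2\gamma\nu)+2\nu,\qquad b_i=\min\{\eta,\operatorname{dist}(y^i,\mathbb R^p\setminus\mathbb Y)\}.$$

**Proposition 3.4 (One-step enclosure).** *Let Assumption 3.1 hold, and let a trajectory have states in $\mathbb X_\eta$ and inputs in $\mathbb U$ at the times $k-L,\dots,k-1$. Suppose that $u_k=u^i$, $b_i>0$, and $E:=\Lambda\|\hat\xi_k-\xi^i\|_\lambda+e\le b_i$. Then*
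$$x_k\in\mathbb X_\eta,\qquad y_k\in\mathbb Y,\qquad\|\hat\xi_{k+1}-\xi^{i+}\|_\lambda\le E.$$

*Proof.* Let $x^i\in\mathbb X$ be the hidden state of record $i$ at time $0$. By (3.1),
$$|x_k-x^i|\le\beta D+\gamma(\|\hat\xi_k-\xi^i\|_\lambda+2\nu)\le E\le\eta.$$
Thus $x_k\in\mathbb X_\eta$, and the Lipschitz bound shows that both $|y_k-y^i|$ and $|\hat y_k-y^i|$ are at most $E\le b_i$. Hence $y_k\in\mathbb Y$. Finally,
$$\|\hat\xi_{k+1}-\xi^{i+}\|_\lambda\le\max\{\lambda\|\hat\xi_k-\xi^i\|_\lambda,\ |\hat y_k-y^i|\}\le E.\qquad∎$$

The weights in $\|\cdot\|_\lambda$ matter here. Under (D) with $\ell$ fixed, increasing $L$ reduces the truncation error $\beta$ without increasing the expansion factor $\Lambda$.

## 4. Data-driven output-feedback controller design

We first construct a surrogate near the equilibrium. We then define the controller and analyze its feasibility.

### 4.1 Local surrogate with a proportional error bound

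Define
$$\zeta_k=(w_{k-\ell},\dots,w_{k-1}),\qquad a_k=(w_{k-\ell},\dots,w_k),\qquad z_k=(x_{k-\ell},u_{k-\ell},\dots,u_k).$$
Then $a_k=\Phi(z_k)$ for a $C^1$ map $\Phi$. Let $J=\Phi'(0)$. By differentiability, there is a positive function $\omega$ with $\omega(r)\to0$ as $r\to0$ and
$$|\Phi(z)-Jz|\le\omega(r)|z|\qquad\text{for }|z|\le r.$$
We assume that one such function is known. The radius $r$ is always chosen so that the origin has margin $r$ in $\mathbb X$, $\mathbb U$ and $\mathbb Y$.

**Assumption 4.1 ($(r,\sigma)$-exciting batch).** We have noisy measurements $\hat a^1,\dots,\hat a^{d_0}$ of $\Phi(z^1),\dots,\Phi(z^{d_0})$, where $|z^i|\le r$. The matrix $Z=[z^1\cdots z^{d_0}]/(r\sqrt{d_0})$ satisfies $ZZ^\top\succeq\sigma^2I$. The constants $r,\sigma>0$ are known, but $Z$ need not be.

Put
$$H=\frac{[\hat a^1\cdots\hat a^{d_0}]}{r\sqrt{d_0}},\qquad \chi=\omega(r)+\frac{\sqrt{\ell+1}\,\nu}{r}.$$
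A columnwise estimate gives $\|H-JZ\|_F\le\chi$.

**Remark 4.2.** If $\ell=L$ and $\beta=0$, the batch can be selected from $\mathcal D$ and checked from measurements, given $n$ and a bound $\bar J\ge\|J\|$. Let $\mathbf u^i$ stack the inputs of record $i$, let $q=n+m(L+1)$, and let $\sigma_q$ denote the $q$th singular value. Then (3.1) and Weyl's inequality give
$$|z^i|\le\gamma(\|\xi^i\|_\lambda+\nu)+|\mathbf u^i|,\qquad \sigma_q(Z)\ge(\sigma_q(H)-\chi)/\bar J.\tag{4.1}$$
Under (D) alone, Assumption 4.1 is a requirement on the experiment. Some excitation is unavoidable, since data cannot reveal an unstable mode that is never excited.

Let $S_-a_k=(\zeta_k,u_k)$ and $S_+a_k=\zeta_{k+1}$. We fit a linear surrogate by ridge regression:
$$M=[A\ \ B]=\arg\min_{M'}\ \|(S_+-M'S_-)H\|_F^2+\chi\|M'\|_F^2 .$$
Set
$$R=S_+-MS_-,\qquad c=\frac{\|RH\|+\|R\|\chi}{\sigma}+\|R\|\,\omega(r).$$

**Proposition 4.3.** *Under Assumption 4.1, $\|RJ\|\le c$, and $|R\Phi(z)|\le c|z|$ for $|z|\le r$.*

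*Proof.* Since $ZZ^\dagger=I$ and $\|Z^\dagger\|\le1/\sigma$, we have $\|RJ\|\le\|RJZ\|/\sigma\le(\|RH\|+\|R\|\chi)/\sigma$. Adding the bound on $R(\Phi(z)-Jz)$ gives the claim. ∎

If $(A,B)$ is stabilizable, let $K$ and $P$ be the gain and cost matrix of its linear-quadratic regulator with identity weights. Thus
$$P=I+K^\top K+(A+BK)^\top P(A+BK).$$
With $|\zeta|_P^2=\zeta^\top P\zeta$ and $\kappa=\|P\|^{1/2}$, this identity gives
$$\max\{|\zeta|,|K\zeta|\}\le|\zeta|_P\le\kappa|\zeta|,\qquad |(A+BK)\zeta|_P\le\sqrt{1-\kappa^{-2}}\,|\zeta|_P.\tag{4.2}$$
Define
$$g=2\gamma+2,\qquad \bar V=r/g,\qquad\theta=\sqrt{1-\kappa^{-2}}+\kappa cg.$$

A rank-deficient regression could create unstable uncontrollable modes. The next result excludes this. For the related role of the pseudoinverse in exact linear models, see arXiv:2512.01238.

**Proposition 4.4.** *Let Assumption 3.1 hold with $\ell\ge n$, or with $\ell=L$ and $\beta=0$. Suppose that the linearization of (2.1) at the origin is stabilizable. Then there are $\chi_0>0$, $C_0$ and $\bar\theta<1$, depending only on the linearization and on $\ell,\gamma,\sigma$, with the following property. Every $(r,\sigma)$-exciting batch with $\chi\le\chi_0$ gives a stabilizable pair $(A,B)$ with $\kappa\le C_0$, $\|R\|\le C_0$ and $\theta\le\bar\theta$.*

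*Proof.* We first show that $\ker S_-J\subseteq\ker S_+J$. If $S_-Jz=0$, all inputs and the first $\ell$ outputs of the linearization vanish. For $\ell\ge n$, the Cayley–Hamilton theorem shows that the next output vanishes too. In the other case, comparing with the zero trajectory in (3.1) and linearizing gives
$$|z|\le(\gamma+1)|S_-Jz|,\tag{4.3}$$
so $z=0$. Consequently, $M_*=S_+J(S_-J)^\dagger$ is the unique solution of $M'S_-J=S_+J$ with least Frobenius norm.

The range of $S_-J$ is $\mathcal S\times\mathbb R^m$, where $\mathcal S$ is the space of length-$\ell$ input-output windows of the linearization. On this range, $M_*$ advances a window by one step. It vanishes on $\mathcal S^\perp\times\{0\}$. Given any $\zeta$, choose a trajectory of the linearization that generates the orthogonal projection of $\zeta$ onto $\mathcal S$, and continue it with a stabilizing state feedback. The same inputs drive $\zeta^+=M_*(\zeta,u)$ from $\zeta$ to zero asymptotically. Hence the pair $M_*$ is stabilizable.

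Let $R_*=S_+-M_*S_-$. Since $R_*J=0$, optimality of $M$ gives
$$\|RH\|_F^2+\chi\|M\|_F^2\le\|R_*\|^2\chi^2+\chi\|M_*\|_F^2 .$$
Along any sequence of batches with $\chi\to0$, it follows that $\limsup\|M\|_F\le\|M_*\|_F$ and $c\to0$. By Proposition 4.3, every limit point of $M$ solves $M'S_-J=S_+J$. Therefore $M\to M_*$.

A gain that stabilizes $M_*$ stabilizes all nearby pairs with uniformly bounded quadratic cost. The optimal cost matrix $P$ is thus bounded. Together with $c\to0$, this proves the claim. ∎

### 4.2 Output-feedback controller

We say that *the test is passed* if $(A,B)$ is stabilizable and
$$\theta<1,\qquad\beta D+\gamma\nu\le\gamma\bar V,\qquad\kappa\|R\|\sqrt{\ell+1}\,\nu\le(1-\theta)\bar V.\tag{4.4}$$
For an extended state $\xi$ with last $\ell$ blocks $\zeta$, put
$$V(\xi)=\max\{|\zeta|_P,\|\xi\|_\lambda\},\qquad\Omega_0=\{\xi:V(\xi)\le\bar V\}.$$
The set $\Omega_0$ contains the $\|\cdot\|_\lambda$-ball with center $\xi^0:=0$ and radius $\rho_0=\lambda^{\ell-1}\bar V/(\kappa\sqrt\ell)$.

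We assign radii $\rho_1,\dots,\rho_d$ to the records through
$$W(\xi)=\max_{0\le j\le d}\big(\rho_j-\|\xi-\xi^j\|_\lambda\big),\qquad \rho_i=\max\Big\{0,\ \frac{\min\{b_i,W(\xi^{i+})\}-e}{\Lambda}\Big\}.\tag{4.5}$$
This adapts the recursion of Yang et al. to Proposition 3.4. The right-hand side is a monotone contraction in the maximum norm with factor $1/\Lambda\le1/2$, so the solution is unique. Each positive radius is determined by a strictly larger one. Iteration from zero therefore reaches the solution in at most $d$ sweeps.

The certified region is
$$\Omega=\Omega_0\cup\bigcup_{i\ge1:\ \rho_i>0}\{\xi:\|\xi-\xi^i\|_\lambda\le\rho_i\}.$$
On $\Omega_0$, set $\mu(\xi)=K\zeta$. Elsewhere in $\Omega$, set $\mu(\xi)=u^i$, where $i$ indexes a ball of largest radius containing $\xi$.

**Theorem 4.5 (Closed-loop guarantees).** *Let Assumptions 2.1, 3.1 and 4.1 hold, and suppose that the test is passed. Then there are $C>0$ and $\tau\in(0,1)$ with the following property. For every history with $\hat\xi_0\in\Omega$, and all measurement errors bounded by some $\bar\nu\le\nu$ from time $-L$ on, the feedback $u_k=\mu(\hat\xi_k)$ gives*
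$$\hat\xi_k\in\Omega,\qquad u_k\in\mathbb U,\qquad y_k\in\mathbb Y,\qquad x_k\in\mathbb X_\eta,$$
$$|x_k|+\|\xi_k\|_\lambda\le C\tau^k\big(|x_{-L}|+\|\xi_0\|_\lambda\big)+C\bar\nu\tag{4.6}$$
*for all $k\ge0$. If $\ell=L$ and $\beta=0$, the term $|x_{-L}|$ can be omitted.*

*Proof.* We argue by induction. Suppose that $\hat\xi_k\in\Omega$ and that the preceding $L$ states and inputs lie in $\mathbb X_\eta$ and $\mathbb U$.

*Outside $\Omega_0$.* Let $i$ be the selected index. By (4.5), $\Lambda\rho_i+e=\min\{b_i,W(\xi^{i+})\}$. Proposition 3.4 gives the constraints at time $k$ and $\|\hat\xi_{k+1}-\xi^{i+}\|_\lambda\le W(\xi^{i+})$. If $j$ attains the maximum in $W(\xi^{i+})$, then
$$\|\hat\xi_{k+1}-\xi^j\|_\lambda\le\rho_j,\qquad\rho_j\ge\Lambda\rho_i>\rho_i.$$
Thus $\hat\xi_{k+1}\in\Omega$. The selected radius increases strictly until $\Omega_0$ is reached, which takes at most $d$ steps.

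*Invariance of $\Omega_0$.* Suppose that $V_k:=V(\hat\xi_k)\le\bar V$. Comparison with the zero trajectory in (3.1), followed by (4.4), gives
$$\max\{|x_k|,|x_{k-\ell}|\}\le\beta|x_{k-L}|+\gamma(V_k+\bar\nu)\le2\gamma\bar V.\tag{4.7}$$
By (4.2), $|u_k|\le V_k$ and $|z_k|\le|x_{k-\ell}|+2V_k\le r$. In particular, $x_k\in\mathbb X$ and $u_k\in\mathbb U$.

The definition of $R$ gives $\hat\zeta_{k+1}=(A+BK)\hat\zeta_k+R\hat a_k$. By Proposition 4.3,
$$|\hat\zeta_{k+1}|_P\le\sqrt{1-\kappa^{-2}}\,V_k+\kappa c|z_k|+\kappa\|R\|\sqrt{\ell+1}\,\bar\nu.\tag{4.8}$$
The right-hand side is at most $\bar V$ by (4.4). Since $|\hat w_k|\le|\hat\zeta_{k+1}|_P$, we also have
$$V_{k+1}\le\max\{\lambda V_k,|\hat\zeta_{k+1}|_P\}.\tag{4.9}$$
Hence $V_{k+1}\le\bar V$. Moreover, (4.4) implies $\nu\le\bar V$, so $|y_k|\le2\bar V\le r$ and $y_k\in\mathbb Y$. This completes the induction.

*Convergence in $\Omega_0$.* Since $D\ge2r$ and $\gamma\bar V\le r/2$, the test implies $\beta\le1/4$. Let
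$$\Sigma_k=\max\Big\{V_k,\ \max_{1\le j\le L}\frac{|x_{k-j}|}{2\gamma}\Big\},\qquad\theta_1=\max\{3/4,\lambda,\theta\}.$$
The first inequality in (4.7) gives
$$\frac{|x_k|}{2\gamma}\le\tfrac34\Sigma_k+\tfrac12\bar\nu,\qquad|z_k|\le g\Sigma_k+\gamma\bar\nu.$$
Together with (4.8) and (4.9), this bounds both new entries of $\Sigma_{k+1}$ by $\theta_1\Sigma_k+C_1\bar\nu$ for a constant $C_1$. Consequently, $\max\{0,\Sigma_k-C_1\bar\nu/(1-\theta_1)\}$ is nonincreasing. It contracts by the factor $\theta_1$ every $L$ steps, because all entries are replaced in that time. Note also that $|x_k|\le2\gamma\Sigma_{k+1}$ and $\|\xi_k\|_\lambda\le\Sigma_k+\bar\nu$.

If $\hat\xi_0\in\Omega_0$, Lipschitz continuity of $f$ bounds $\Sigma_0$ by a multiple of $|x_{-L}|+\|\xi_0\|_\lambda+\bar\nu$. This proves (4.6) with $\tau=\theta_1^{1/L}$. Otherwise $\|\xi_0\|_\lambda+\bar\nu>\rho_0$. The initial phase is bounded and lasts at most $d$ steps, so (4.6) follows after enlarging $C$.

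Finally, if $\ell=L$ and $\beta=0$, then (3.1) gives $|x_{-L}|\le\gamma\|\xi_0\|_\lambda$. ∎

Only the online noise appears in (4.6), so noisy training data cause no steady-state error. The theorem also requires no density of $\mathcal D$.

### 4.3 Feasibility and size of the certified region

We now show that $\Omega$ captures every suitable trajectory of the true system, even if that trajectory was never recorded as a whole.

**Proposition 4.6.** *Let the test be passed, and let $0<\varepsilon\le\min\{\eta,\rho_0/2\}$. Suppose that a history has a continuation with $\|\xi_T\|_\lambda\le\rho_0/2$. For each $0\le k<T$, suppose that $y_k$ has margin $\varepsilon$ in $\mathbb Y$, and that the piece on the times $k-L,\dots,k$ is a segment that is $\delta$-close to a recorded one. If*
$$4\delta+5\nu+2e<\Lambda^{-T}\varepsilon,\tag{4.10}$$
*then $\hat\xi_0\in\Omega$.*

*Proof.* Put $\delta'=\delta+\nu$ and $W_k=\min\{\varepsilon,W(\xi_k)\}$. The term $j=0$ in (4.5) gives $W_T=\varepsilon$.

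Let record $i$ be close to the segment ending at time $k$. Then $b_i\ge\varepsilon-\delta'$. Since $W$ is 1-Lipschitz, also $W(\xi^{i+})\ge W(\xi_{k+1})-\delta'$. Therefore
$$W(\xi_k)\ge\rho_i-\delta'\ge\frac{W_{k+1}-\delta'-e}{\Lambda}-\delta'.$$
The last expression is at most $\varepsilon$, so $W_k\ge W_{k+1}/\Lambda-(2\delta'+e)$. Using $\Lambda\ge2$ and (4.10), we obtain
$$W_0\ge\Lambda^{-T}\varepsilon-4\delta'-2e>\nu.$$
Thus $W(\hat\xi_0)>0$, which implies $\hat\xi_0\in\Omega$. ∎

Consider a history with $x_0\in\mathcal N(\varepsilon,\Gamma)$, continued as in Definition 2.2. Splitting the window at lag $T/2$ gives
$$\|\xi_T\|_\lambda\le\max\{2\Gamma/T,\ \lambda^{T/2-1}\bar w\},\qquad \bar w=\max_{\mathbb X\times\mathbb U}|(u,h(x,u))|.\tag{4.11}$$
The horizon $T$ can therefore be chosen independently of $L$ and $\varepsilon$.

**Theorem 4.7 (Feasibility and maximality).** *Let Assumption 2.1 hold. Assume either (O) with $\ell=L$, or (D) with a fixed $\ell\ge n$ and any $L\ge\ell$, and use the constants of Proposition 3.3. Fix $0<\sigma\le(n+m(\ell+1))^{-1/2}$.*

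*(i) If the test is passed for some exciting batch, the linearization at the origin is stabilizable.*

*(ii) Conversely, let the linearization be stabilizable. For every sufficiently small $r>0$ and every compact $\mathcal K\subset\mathcal N$, there is $\delta>0$ with the following property. If the batch is $(r,\sigma)$-exciting, $\mathcal D$ is $\delta$-dense, and $\beta,\nu\le\delta$, then the test is passed and $\hat\xi_0\in\Omega$ for every history with $x_0\in\mathcal K$. Under (D), $\delta$ does not depend on $L$.*

*Proof.* (i) Apply Theorem 4.5 with $\bar\nu=0$, zero past inputs and $x_{-L}=tx$, where $x$ is arbitrary and $t>0$ is small. Then $|x_k|+|u_k|\le C't\tau^k$. Divide by $t$ and take a diagonal subsequence as $t\to0$. The limit is a trajectory of the linearization that starts at $x$ and converges to zero. Hence the linearization is stabilizable.

(ii) A linear state feedback that stabilizes the linearization stabilizes (2.1) locally exponentially. Some open neighborhood of the origin therefore lies in a set $\mathcal N(\varepsilon_0,\Gamma_0)$. Every point of $\mathcal N$ can be steered into this neighborhood in finite time with positive margins, and by continuity the same inputs work for nearby points. Thus $\mathcal N$ is open, and a finite subcover gives $\mathcal K\subseteq\mathcal N(\varepsilon,\Gamma)$ for some $\varepsilon,\Gamma$.

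Take $r$ so small that $\omega(r)\le\chi_0/2$, with $\chi_0$ from Proposition 4.4. For all sufficiently small $\beta$ and $\nu$, that proposition shows that the test is passed and that $\rho_0\ge\underline\rho$, where $\underline\rho>0$ does not depend on $L$. Decrease $\varepsilon$ so that $\varepsilon\le\min\{\eta,\underline\rho/2\}$. Choose $T$ so that (4.11) is at most $\underline\rho/2$. Since $e=O(\beta+\nu)$ and $\Lambda$ is fixed, (4.10) holds for small $\delta$. Proposition 4.6 completes the proof. ∎

The requirements in (ii) are consistent. The vectors $z^i=r\mathbf e_i$ form an exciting batch, where $\mathbf e_i$ are the coordinate vectors. Under (O) we have $\beta=0$, and under (D) a window of length $O(\log(1/\delta))$ gives $\beta\le\delta$.

The state constraint is enforced only up to the tolerance $\eta$, which may be chosen as small as desired. The input and output constraints are enforced exactly.

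## 5. Number of required trajectories

We now count trajectories in the observable case. A *regular class* $\mathcal P$ with lag $L$ is a set of systems that satisfy Assumptions 2.1 and 3.1 with $\ell=L$ and $\beta=0$, and that share:

- the dimensions, the constraint sets, the constants $\gamma,\lambda,\eta$, and the function $\omega$;
- a Lipschitz constant for $f,h$ on $\mathbb X_\eta\times\mathbb U$;
- a compact set of stabilizable linear systems containing their linearizations.

Let $q=n+m(L+1)$, and let $\mathcal Z\subseteq\mathbb X\times\mathbb U^{L+1}\subset\mathbb R^q$ be the set of vectors $z=(x_{-L},u_{-L},\dots,u_0)$ that generate segments. *Random records* are generated by independent uniform draws from $\mathcal Z$.

For fixed $\Gamma$, an *$\varepsilon$-history* is a history whose states have margin $\varepsilon$ in $\mathbb X$ and for which $x_0\in\mathcal N(\varepsilon,\Gamma)$.

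### 5.1 Upper bound

As the batch, we take all records for which the first bound in (4.1) is at most $r$.

**Theorem 5.1.** *For every regular class $\mathcal P$ and every $\Gamma$, there are $r,\sigma,C>0$ with the following property. Let $\varepsilon,\varsigma\in(0,1/2]$ and $\nu\le\varepsilon/C$, and draw*
$$d\ge C\varepsilon^{-q}\log\frac1{\varepsilon\varsigma}$$
*random records from any system in $\mathcal P$. With probability at least $1-\varsigma$, the inequalities (4.1) verify Assumption 4.1, the test is passed, and $\hat\xi_0\in\Omega$ for every $\varepsilon$-history.*

*Proof.* All constants depend only on $\mathcal P$ and $\Gamma$.

*Excitation.* By the Lipschitz bounds, there is $c_1\in(0,1/2]$, independent of $r$, such that for $\nu\le c_1r$ every $z$ with $|z|\le2c_1r$ lies in $\mathcal Z$ and is selected when drawn. For $j=1,\dots,q$, let $\mathcal B_j$ be the ball with center $c_1r\mathbf e_j$ and radius $c_1r/(2\sqrt q)$. Then
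$$\Pr(\mathcal B_j)\ge c_2\Pr(|z|\le r),\qquad c_2=\big(c_1/(2\sqrt q)\big)^q.$$

By Hoeffding's inequality, each $\mathcal B_j$ receives at least half its expected number of draws, and $\{|z|\le r\}$ at most twice its expected number, except with probability $(q+1)\exp(-c_3d)$. Here $c_3>0$ depends on $r$, which is fixed below. Each $\mathcal B_j$ then contains a fraction at least $c_2/4$ of the batch.

For every unit vector $v$, there is $j$ such that $|v^\top z|\ge c_1r/(2\sqrt q)$ on $\mathcal B_j$. Hence
$$\sigma_q(Z)\ge\sigma_0:=\frac{c_1\sqrt{c_2}}{4\sqrt q}.$$
By (4.3), $\sigma_q(H)\ge\sigma_0/(\gamma+1)-\chi$. For small $\chi$, (4.1) therefore verifies the excitation level $\sigma=\sigma_0/(2(\gamma+1)\bar J)$, which does not depend on $r$.

*The test.* The constants in Proposition 4.4 can be chosen uniformly over $\mathcal P$. Indeed, every sequence of systems has a subsequence whose linearizations converge to a stabilizable one. By (4.3), $M_*$ is continuous along this subsequence, so the limit argument in that proof applies unchanged. Fix $r$ small enough for this step and the preceding one. For large $C$, the test is passed and $\rho_0$ has a uniform positive lower bound. Fix $T$ using (4.11).

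*Coverage.* Let $\mathcal Z_\varepsilon$ parametrize the segments whose states have margin $\varepsilon$. For small $c_4>0$, the Lipschitz bound shows that every point of $\mathbb R^n\times\mathbb U^{L+1}$ within distance $c_4\varepsilon$ of $\mathcal Z_\varepsilon$ lies in $\mathcal Z$.

A maximal $c_4\varepsilon$-separated subset of $\mathcal Z_\varepsilon$ has $O(\varepsilon^{-q})$ points. Since $\mathbb U$ is a convex body, the ball of radius $c_4\varepsilon$ around each of them has probability at least $c_5\varepsilon^q$. All these balls are hit, except with probability $O(\varepsilon^{-q})\exp(-c_5d\varepsilon^q)$.

In that event, every segment in $\mathcal Z_\varepsilon$ is $\delta$-close to a recorded one, where $\delta$ is a fixed multiple of $c_4\varepsilon$. For small $c_4$ and large $C$, Proposition 4.6 applies with margin $\min\{\varepsilon,\eta,\rho_0/2\}$. Enlarging $C$ makes the total failure probability at most $\varsigma$. ∎

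### 5.2 Lower bound

Since $f$ and $h$ have only $n+m$ arguments, one might expect a method that fits a hidden state-space model to achieve the exponent $n+m$. The next theorem rules this out.

**Theorem 5.2.** *Let $n\ge4$, $m\ge1$, $L\ge1$ and $p=n+1$. There are a regular class $\mathcal P$ with lag $L$ and constants $\Gamma,c_0,C>0$ such that the following holds for all small $\varepsilon$. Consider any possibly randomized method that maps*
$$d\le c_0\,\varepsilon^{-q}\log(1/\varepsilon)$$
*noise-free random records to a controller whose first input is a function of $\xi_0$. For some system in $\mathcal P$, the probability that this controller achieves $u_0\in\mathbb U$ and $y_0\in\mathbb Y$ for all $\varepsilon$-histories is at most $C\sqrt\varepsilon$.*

The proof uses the standard hypercube and coupon-collector arguments. The particular feature of the construction is that each unknown bit is stored in a volume-preserving rotation of a hidden variable. The bit is invisible unless that variable is observed both before and after the rotation.

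*Proof.* **Construction.** Write $x=(t,v,s)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$. Let $\mathbb U$ be the closed unit ball, and let
$$\mathbb X=[-2^{L+1},2^{L+1}]^n,\qquad\mathbb Y=[-2^{L+2},2^{L+2}]^n\times[-1,1].$$
Fix smooth functions with values in $[0,1]$ such that:

- $\varphi_0=1$ on $[0,1]$, and $\varphi_0=0$ on $[2,\infty)$;
- $\varphi_1=0$ on $(-\infty,1/2]$, and $\varphi_1=1$ on $[1,\infty)$;
- $\varphi_2(1)=1$, and $\varphi_2=0$ outside $(3/4,5/4)$;
- $\varphi_3=0$ on $[1.9,\,1.1\cdot2^{L-1}]$, and $\varphi_3=1$ outside $(1.5,\,1.5\cdot2^{L-1})$.

For $L=1$, the last item means $\varphi_3\equiv1$.

For $\varepsilon\le1/120$, let $N=\lfloor1/(10\varepsilon)\rfloor$ and $o_j=5j\varepsilon\mathbf e_1\in\mathbb R^{n-2}$ for $j=1,\dots,N$. The balls $|s-o_j|\le2\varepsilon$ are disjoint. Given $\iota\in\{0,1\}^N$, define $Q(s)$ on the $j$th ball by rotating the first two coordinates of $s-o_j$ through the angle
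$$\pi\iota_j\,\varphi_0\Big(\frac{|s-o_j|}{\varepsilon}\Big)\,\varphi_0\Big(\frac{|(t-1,v,u)|}{3\varepsilon}\Big).$$
Elsewhere, set $Q(s)=s$. For fixed $(t,v,u)$, this map rotates each sphere around $o_j$ rigidly, so it preserves volume. Its inverse uses the opposite angle. The angle has gradient $O(1/\varepsilon)$ and the rotated vector has length $O(\varepsilon)$. Hence $Q$ and $Q^{-1}$ are Lipschitz in $(t,v,u,s)$, uniformly in $\varepsilon$ and $\iota$. The same holds for
$$G(s,u)=\frac1\varepsilon\,\varphi_0\Big(\frac{|u|}\varepsilon\Big)\,(\mathbf e_1^\top u)\sum_{j=1}^N\varphi_0\Big(\frac{|s-o_j|}\varepsilon\Big)\,\mathbf e_1^\top(s-o_j).$$
Consider the systems
$$f(x,u)=\Big(\tfrac t2,\ \ \tfrac12\varphi_1(t)\sqrt{v^2+|u|^2+\varepsilon^2},\ \ \tfrac12Q(s)\Big),$$
$$h(x,u)=\Big(t,\ \ v,\ \ \varphi_3(t)Q(s),\ \ \varphi_2(t)\big[1+\varepsilon-2G(Q(s),u)\big]\Big).$$
Let $\mathcal P$ consist of all of them, as $\varepsilon$ and $\iota$ vary.

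**Regularity.** These systems are smooth and uniformly Lipschitz on $\mathbb X_1\times\mathbb U$. They leave $\mathbb X$ invariant, so $\mathcal Z=\mathbb X\times\mathbb U^{L+1}$. For $|t|\le1/2$, they all coincide with the stable linear system $f=(t/2,0,s/2)$, $h=(x,0)$.

It remains to check (3.1). The variables $t_k,v_k,u_k$ are measured. The value of $t$ halves at each step, so $L$ consecutive values cannot all lie in $(1.5,\,1.5\cdot2^{L-1})$. Each window thus contains a time $k$ with $\varphi_3(t_k)=1$. The third output block equals $2\varphi_3(t_k)s_{k+1}$, and for a second trajectory,
$$|s_{k+1}-s'_{k+1}|\le|\varphi_3(t_k)s_{k+1}-\varphi_3(t'_k)s'_{k+1}|+|\varphi_3(t_k)-\varphi_3(t_k')|\,|s'_{k+1}|.$$
This is bounded by a uniform multiple of $|y_k-y_k'|$. Propagating backward with $Q^{-1}$ and forward with $f$ proves (3.1) with $\ell=L$, $\beta=0$, $\eta=1$, $\lambda=1/2$ and a uniform $\gamma$. Thus $\mathcal P$ is regular.

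**A successful controller must determine every bit.** Start from $x_{-L}=(2^L,0,2^L(o_j+\varepsilon\mathbf e_1))$ with zero inputs. No rotation occurs before time $0$, so $\xi_0$ does not depend on $\iota$. Moreover, $x_0=(1,v_0,o_j+\varepsilon\mathbf e_1)$ with $0\le v_0\le\varepsilon$.

For $|u_0|\le2\varepsilon$, we have $Q(s_0)=o_j+(-1)^{\iota_j}\varepsilon\mathbf e_1$. For $|u_0|\ge2\varepsilon$, the function $G$ vanishes. In both cases the last component of $y_0$ equals
$$1+\varepsilon-2(-1)^{\iota_j}\varphi_0(|u_0|/\varepsilon)\,\mathbf e_1^\top u_0 .$$
The input $u_0=(-1)^{\iota_j}\varepsilon\mathbf e_1$ makes it $1-\varepsilon$, and zero inputs afterward give geometric convergence with the required margins. This history is therefore an $\varepsilon$-history, with $\Gamma$ independent of $\varepsilon$. On the other hand, $y_0\in\mathbb Y$ forces $\mathbf e_1^\top u_0$ to have the sign $(-1)^{\iota_j}$.

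**Records rarely reveal a bit.** Condition a random record on $(t_{-L},v_{-L},u_{-L},\dots,u_0)$. This fixes all $(t_k,v_k,u_k)$, independently of $\iota$. A rotation requires $|t_k-1|\le6\varepsilon\le0.05$, which holds at no more than one time $k^*\in\{-L,\dots,0\}$. If there is no such time, the record does not depend on $\iota$.

Suppose that $k^*<0$. All earlier values of $t$ lie in $[1.9,\,1.1\cdot2^{L-1}]$, where $\varphi_2=\varphi_3=0$. The record therefore depends on $(s_{-L},\iota)$ only through $Q(s_{k^*})$. The variable $s_{k^*}$ is uniform on a cube containing all the balls, and $Q$ preserves this distribution. Thus the conditional law of the record does not depend on $\iota$.

If $k^*=0$, the record agrees with that for $\iota=0$, unless one of the disjoint events
$$E_j=\big\{|(t_0-1,v_0,u_0)|\le6\varepsilon,\ \ |2^{-L}s_{-L}-o_j|\le2\varepsilon\big\}$$
occurs. On $E_j$, it depends on $\iota$ only through $\iota_j$. Without changing the law of the data, we may thus generate each record from the system $\iota=0$ whenever $z\notin\bigcup_jE_j$.

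On $E_j$, we have $\varphi_1(t_k)=1$ for $k<0$, and so $\max\{|v_k|,|u_k|\}\le2v_{k+1}$. Backward induction from $v_0\le6\varepsilon$ shows that $v_{-L}$ and all inputs are $O(\varepsilon)$. The coordinates of $t_{-L}$ and $s_{-L}$ are also confined to intervals of length $O(\varepsilon)$. Hence
$$\Pr(E_j)\le C_2\varepsilon^q.$$

**Conclusion.** Let $N'$ count the events $E_j$ that none of the $d$ draws hits. For $c_0=1/(4C_2)$ and small $\varepsilon$,
$$\mathbb E N'\ge N(1-C_2\varepsilon^q)^d\ge N\sqrt\varepsilon .$$
Since the events are disjoint, the indicators of being missed have nonpositive covariances. Thus $\operatorname{Var}N'\le\mathbb EN'$.

Now draw $\iota$ uniformly. Given the draws, the records and the randomness of the method, the $N'$ missed bits are independent and uniform. By Chebyshev's inequality, the average success probability is at most
$$\mathbb E\,2^{-N'}\le\frac4{\mathbb EN'}+2^{-\mathbb EN'/2}=O(\sqrt\varepsilon).$$
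Some $\iota$ has success probability no larger than this average. ∎

Theorems 5.1 and 5.2 match, including the logarithm. Both concern passive random sampling and classes with a uniform bound on first derivatives. The lower bound does not address adaptive experiments or classes with uniformly bounded higher derivatives.

## 6. Examples

Two analytical examples show that the design applies where the earlier ones do not.

### 6.1 An observable system for which the SOS design is infeasible

Consider
$$x^+=2x+u,\qquad y=x+u^2,\qquad\mathbb X=[-2,2],\quad\mathbb U=[-1,1],\quad\mathbb Y=[-4,4].$$
Property (O) holds with $L=1$, and the linearization is stabilizable. The feedback $u=-\operatorname{sat}(2x)$ steers every $x\in(-1,1)$ to zero strictly within the state and output constraints, whereas $|x|\ge1$ implies $|x^+|\ge1$. Thus $\mathcal N=(-1,1)$, and Theorem 4.7 certifies any compact subinterval.

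For these constraint sets, the SOS program of Strässer et al. is infeasible for every lag, dictionary and data set. In their notation, feasibility requires $u_{\rm d}P\succeq(\tau_1+\tau_2)I$ and
$$\begin{bmatrix}\tau_2c_{\Delta,\xi}^{-2}I&u_{\rm d}P\\u_{\rm d}P&u_{\rm d}(P-\rho I)\end{bmatrix}\succeq0,$$
with $P\succ0$ and $u_{\rm d},\tau_1,\tau_2,\rho>0$. A Schur complement gives
$$c_{\Delta,\xi}^2u_{\rm d}\lambda_{\max}(P)\le\tau_2<u_{\rm d}\lambda_{\min}(P),$$
so $c_{\Delta,\xi}<1$.

Their definition of this constant implies $c_{\Delta,\xi}\ge\sqrt2\,c_{\Psi,u}\|U\|_F/\sigma_{\min}$. Here $\sigma_{\min}$ is the least singular value of a full-row-rank matrix that has the input data $U$ among its rows. Hence $c_{\Delta,\xi}\ge\sqrt2\,c_{\Psi,u}$.

At $\xi=0$, the newest output coordinate in (2.2) gives $|u^2-bu|\le c_{\Psi,u}|u|$ for some $b$ and all $u\in\mathbb U$. Taking $u=\pm1$ yields $c_{\Psi,u}\ge1$, a contradiction.

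### 6.2 A system without an exact input-output recursion

Consider
$$x_1^+=2x_1+x_1x_2+u,\qquad x_2^+=\tfrac12x_2+x_1^2,\qquad y=x_1.$$
Start from $(0,x_2)$ and apply the first nonzero input at time $k-2$. Then $\xi_k$ does not depend on the initial value of $x_2$, but $y_k$ does. No recursion $y_k=F(\xi_k,u_k)$ therefore exists for any lag. The hypotheses of Strässer et al., Bold et al. and Jang et al. all fail.

On bounded sets, differences between trajectories satisfy
$$|\Delta x_2^+|\le\tfrac12|\Delta x_2|+C|\Delta y|,\qquad|\Delta x_1^+|\le C(|\Delta x_2|+|\Delta w|).$$
These inequalities give (D) with $\lambda=3/4$. The linearization is stabilizable, so Theorems 4.5 and 4.7 apply.

## 7. Conclusion

Given prior regularity and detectability bounds and local excitation, certified exponential output-feedback stabilization needs neither a bilinear Koopman model nor uniform observability. For exponentially detectable systems, stabilizability of the linearization characterizes when the test can be passed, and the certified regions exhaust the strictly constrained null-controllable set. For regular observable classes and uniform random sampling, the design needs order $\varepsilon^{-q}\log(1/\varepsilon)$ trajectories, which is optimal in the dimensions covered by Theorem 5.2.

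The feedback is in general discontinuous, and the sufficient data density in (4.10) deteriorates exponentially with the steering time. We have not evaluated the method numerically. Reducing the dependence on the steering time, and determining how much adaptive experiments can save, remain open.
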